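# Synthesis of Supremal Covert Attackers Against Unknown Supervisors from Partial Logs and Prior Knowledge, When the Attacked Events Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of covert damage-reachable sensor-actuator attackers for a discrete-event system whose supervisor is unknown. Tai, Lin, Zhu and Su solved this problem under three hypotheses: the adversary records and observes exactly the events that the supervisor observes; apart from a finite log, it knows only that the supervisor is safe; and all controllable events are observable. We replace them by the single assumption that the attacker observes the events it attacks. Its observation alphabet is otherwise arbitrary, and it may know any property of the supervisor that a parity tree automaton recognizes. Under this assumption, the existence of a successful attacker is decidable, and the supremal one is computable. Existence is then 2EXPSPACE-complete for safe supervisors and 3EXPTIME-complete for safe nonblocking supervisors, whereas it is PSPACE-complete under the original hypotheses. If the attacker may act on actuator events that it does not observe, existence is undecidable.

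*Index terms:* discrete-event system, covert attack, unknown supervisor, partial observation, tree automata, complexity.

## I. Introduction

A covert attacker alters sensor readings and control commands so that the plant can reach a damage state before the attack is detected. When the supervisor is known, such attackers can be obtained from normality [4], from games [5], or by reduction to supervisor synthesis [6].

Lin, Tai, Zhu and Su [3] introduced a version in which the supervisor is unknown. The adversary holds a finite log of the closed-loop system and must succeed against every safe supervisor that could have produced it. Their method is sound but incomplete. Tai, Lin, Zhu and Su [1] proved the problem decidable and synthesized the maximally permissive, or supremal, attacker; [2] is the journal version. The method was later extended to regular sets of observations in order to verify a given supervisor [7].

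The theorem of [1], [2] has three hypotheses. The adversary sees exactly the supervisor's observable events. Safety is all it knows beyond the log. Every controllable event is observable. Together these yield a least permissive candidate supervisor, against which damage-reachability can be tested. This test is lost if the adversary taps only some channels, or knows that the supervisor is nonblocking. A log with one event can then have infinitely many minimal explanations, each requiring a different damage string (Example III.1).

Our contributions are as follows. The first two assume that the attacker observes the events it attacks, which is automatic in [1], [2].

- We give a sound and complete procedure for synthesizing the supremal covert damage-reachable attacker (Theorem IV.3). No relation between the two observation alphabets is required, and controllable events may be unobservable. The adversary's prior knowledge may be any parity tree automaton.
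- We prove that existence is 2EXPSPACE-complete for safe supervisors and 3EXPTIME-complete for safe nonblocking supervisors (Theorem V.1). Under the hypotheses of [1] it is PSPACE-complete, and the attacker has single exponential size (Theorem V.2). The running-time bound in [1] is doubly exponential in the number of plant states.
- We show that the remaining assumption cannot be dropped. With unobserved attackable events the problem is undecidable, even if the supervisor observes every event (Theorem V.3).

The model and the use of a command-nondeterministic supervisor come from [1]. Treating controllers as labelled trees is standard; see [10]. We also use the breakpoint construction of [11] and the idea behind the formulas for supremal normal sublanguages [12]. Lemma V.1 uses Stockmeyer's technique of addressed cells [13], and closely related bounds for automatic structures appear in [14]. Incomparable information is a classical source of undecidability [16].

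Section II fixes notation, and Section III describes the components. Section IV gives the synthesis procedure. Section V determines the complexity and proves undecidability. Section VI concludes.

## II. Preliminaries

We write $\overline K$ for the prefix closure of $K$ and $\|$ for the synchronous product. DFA and NFA stand for deterministic and nondeterministic finite automaton. The event set is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, with $\Sigma_o\neq\varnothing$, and $P_o$ is the natural projection onto $\Sigma_o$. The set of commands is $\Gamma=\{\gamma\mid\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. A function on strings is *finite-state* if a DFA with outputs on its states computes it.

A *supervisor* is a function $S:\Sigma_o^*\to\Gamma$, that is, a $\Gamma$-labelled tree. For a plant $G$, the language $L(S/G)$ consists of the strings $s\in L(G)$ such that $\sigma\in S(P_o(s'))$ for every prefix $s'\sigma$ of $s$.

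A *parity tree automaton* has a finite state set $Z$, an initial state, transitions $\Delta\subseteq Z\times\Gamma\times Z^{\Sigma_o}$, and a priority for each state. It accepts $S$ from $z$ if there is a labelling $\rho:\Sigma_o^*\to Z$ such that:

- $\rho(\varepsilon)=z$;
- $(\rho(w),S(w),(\rho(w\sigma))_\sigma)\in\Delta$ for all $w$;
- on every infinite branch, the largest priority seen infinitely often is even.

Unless specified, $z$ is the initial state. A *Büchi* automaton is the special case in which every branch must visit a set of accepting states infinitely often. A state is *productive* if some tree is accepted from it. We use two standard facts.

**(T1)** Parity tree automata are effectively closed under intersection. Their productive states are computable, and so is a finite-state tree accepted from each productive state (Rabin; see [8]).

**(T2)** The intersection of two Büchi automata is recognized by a Büchi automaton with $2|Z_1||Z_2|$ states. The productive states of a Büchi automaton are computable in time polynomial in $|Z|+|\Delta|$ [9].

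We also use Savitch's theorem: nondeterministic space $f$ is contained in deterministic space $O(f^2)$ for space-constructible $f\ge\log$.

## III. Component Models under Sensor-Actuator Attack

The components are those of [1], except that the attacker observes a set $\Sigma_{o,a}\subseteq\Sigma$ of its own. It can delete or replace the *compromised* events $\Sigma_{s,a}\subseteq\Sigma_o\cap\Sigma_{o,a}$. It can enable or disable the *attackable* events $\Sigma_{c,a}\subseteq\Sigma_c$. The event $\sigma^\#\in\Sigma_{s,a}^\#$ means that the attacker sends $\sigma$ to the supervisor, and $stop$ ends an attack operation.

### A. Sensor attack constraints $AC$

The automaton $AC$ is over $\Sigma\cup\Sigma_{s,a}^\#\cup\Gamma\cup\{stop\}$. Its states are $idle$ (initial), $0$ and $1$.

1. Events in $(\Sigma-\Sigma_{o,a})\cup\Gamma$ are self-loops at $idle$.
2. From $idle$, events in $\Sigma_{s,a}$ lead to $0$, and events in $\Sigma_{o,a}-\Sigma_{s,a}$ lead to $1$.
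3. Events in $\Sigma_{s,a}^\#$ lead from $0$ to $1$.
4. The event $stop$ leads from $0$ and $1$ to $idle$. At state $0$ this is a deletion.

### B. Plant $G$

The plant is a DFA $G=(Q,\Sigma,\xi,q^{init},Q_m)$ with a set $Q_d$ of deadlocked damage states. A supervisor $S$ is *safe* if no string of $L(S/G)$ reaches $Q_d$. It is *nonblocking* if every string of $L(S/G)$ extends, within $L(S/G)$, to one that reaches $Q_m$.

For $X\subseteq Q$, let $UR(X,\gamma)$ be the set of states reachable from $X$ by strings over $\gamma\cap\Sigma_{uo}$. For $\sigma\in\Sigma_o$, put
$$
Post(X,\gamma,\sigma)=\begin{cases}\xi(UR(X,\gamma),\sigma)&\text{if }\sigma\in\gamma,\\ \varnothing&\text{otherwise.}\end{cases}
$$
We use the same notation for single states and for other DFAs over $\Sigma$. The estimates of $S$ are $X_S(\varepsilon)=\{q^{init}\}$ and $X_S(w\sigma)=Post(X_S(w),S(w),\sigma)$.

### C. Command execution $CE^A$ under actuator attack

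The automaton $CE^A$ is over $\Sigma\cup\Gamma$. Its states are $\bot$ (initial) and the commands.

1. At $\bot$, uncontrollable events are self-loops, and a command $\gamma$ leads to state $\gamma$.
2. At $\gamma$, the events of $\gamma\cup\Sigma_{c,a}$ are defined. Unobservable ones are self-loops, and observable ones lead to $\bot$.

Thus, after a deletion, the plant can execute only uncontrollable events until the next command arrives.

### D. Unknown supervisor under attack

The *message* of $\sigma\in\Sigma_o$ is the event $\sigma^\#$ if $\sigma$ is compromised, and $\sigma$ otherwise. The monitor $M^A$ is over $\Sigma\cup\Sigma_{s,a}^\#\cup\Gamma$. Its states are the nonempty sets $X\subseteq Q$, the pairs $(X,\gamma)$, and a deadlocked state $q^{detect}$. It starts at $\{q^{init}\}$.

1. At $X$, a command $\gamma$ leads to $(X,\gamma)$.
2. At $(X,\gamma)$, the message of $\sigma$ leads to $Post(X,\gamma,\sigma)$ if this set is nonempty, and to $q^{detect}$ otherwise.
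3. At $(X,\gamma)$, unobservable events are self-loops. So is every compromised $\sigma$ that is attackable or satisfies $Post(X,\gamma,\sigma)\ne\varnothing$.

Let $U=G\|CE^A\|AC\|M^A$. A *run* is a string of $L(U)$, and its *plant string* is its projection onto $\Sigma$. Its *report* is the string over $\Sigma_o$ spelled by its messages. A run is *damaging* if it leaves $G$ in $Q_d$, and *detected* if it leaves $M^A$ in $q^{detect}$. It is *exposing* if it is detected and not damaging.

Let $L(S)$ be the set of runs in which every command equals $S(w)$, where $w$ is the report up to that point.

The adversary has a finite, nonempty, prefix-closed log $O\subseteq\Sigma_{o,a}^*$. Its prior knowledge is a parity tree automaton $\mathcal K$.

*Definition III.1 (Candidates).* A supervisor $S$ is *consistent* with $O$ if every string of $O$ is the projection onto $\Sigma_{o,a}$ of a string of $L(S/G)$. It is a *candidate* if it is safe, consistent with $O$, and accepted by $\mathcal K$. The set of candidates is $\mathcal S$.

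The deployed supervisor is a candidate, so we assume $\mathcal S\neq\varnothing$. In the *safe case*, $\mathcal K$ accepts all supervisors. In the *nonblocking case*, it accepts exactly the nonblocking ones.

### E. Sensor-actuator attacker

Put
$$V=\Sigma_{o,a}\cup\Sigma_{s,a}^\#\cup\{stop\},\qquad V_c=\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{stop\}.$$
The *view* of a run is its projection onto $V$. An *attacker* is a function $A:V^*\to2^{V_c}$. The language $L(S,A)$ consists of the runs $s\in L(S)$ such that $\eta\in A(\mathrm{view}(s'))$ for every prefix $s'\eta$ of $s$ with $\eta\in V_c$.

If $\Sigma_{o,a}=\Sigma_o$ and $S,A$ are finite-state, then $L(S,A)$ is the closed behavior of $G\|CE^A\|AC\|BT(S)^A\|A$ in [1].

*Proposition III.1.*

(a) The set $UR(X_S(w),S(w))$ consists of the states reached by the strings of $L(S/G)$ with observation $w$. A run of $L(S)$ is detected iff its report is outside $P_o(L(S/G))$.

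(b) Suppose $S'(w)\subseteq S(w)$ for all $w$. Then $L(S'/G)\subseteq L(S/G)$. If $L(S',A)$ contains a damaging run, so does $L(S,A)$.

*Proof:* The first claim of (a) follows by induction on $w$. After a run of $L(S)$ with report $w$, the monitor holds $X_S(w)$ if this set is nonempty, and is at $q^{detect}$ otherwise. This gives the second claim.

In (b), the inclusion is immediate, and induction gives $X_{S'}(w)\subseteq X_S(w)$. In a run of $L(S',A)$, replace each command $S'(w)$ by $S(w)$. Commands and estimates only grow, so every event of the run remains defined. The plant string and the view do not change. ∎

**Example III.1.** Let $L(G)=\overline{a^+ge\cup xa^+g}$. The strings $xa^+g$ cause damage, and the strings $a^+ge$ are marked. Take
$$\Sigma_o=\Sigma,\quad\Sigma_c=\{g,x\},\quad\Sigma_{o,a}=\{x,e\},\quad\Sigma_{s,a}=\Sigma_{c,a}=\{x\}.$$
The log $\{\varepsilon,e\}$ shows that $g$ is enabled after some $a^i$, but does not reveal $i$. In the safe case, every $i\ge1$ gives a different minimal candidate, whose only possible damage string is $xa^ig$. The attacker that enables and deletes $x$ is never detected and can cause damage against every candidate.

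With the log $\{\varepsilon\}$, the safe case has a candidate that never enables $g$, and damage is impossible against it. In the nonblocking case, the same attacker still works.

## IV. Synthesis of Supremal Covert Attackers Against Unknown Supervisors

*Definition IV.1 (Covertness).* An attacker $A$ is *covert* if, for every $S\in\mathcal S$, the language $L(S,A)$ contains no exposing run.

*Definition IV.2 (Success).* A supervisor $S$ *resists* $A$ if $L(S,A)$ contains no damaging run. The attacker $A$ is *damage-reachable* if no candidate resists it, and *successful* if it is also covert.

*Definition IV.3 (Supremality).* A successful attacker $A$ is *supremal* if $L(S,A')\subseteq L(S,A)$ for every successful $A'$ and every $S\in\mathcal S$.

**Problem 1.** Given $G$, the event sets, $O$ and $\mathcal K$, decide whether a successful attacker exists. If so, compute a supremal one.

**Assumption 1.** $\Sigma_{c,a}\subseteq\Sigma_{o,a}$, or equivalently $V_c\subseteq V$.

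Assumption 1 is in force throughout this section. The problem of [1] is the safe case with $\Sigma_c\subseteq\Sigma_o=\Sigma_{o,a}$, where the assumption holds. For complexity bounds, $N$ is the total size of $G$, the event sets and $O$, with $O$ listed string by string.

### A. Main idea

We represent all candidates by one tree automaton and use it twice. Covertness concerns single runs, and a run follows one branch of the supervisor. It therefore depends only on the branches of accepted trees, which form a regular language. This yields a largest covert attacker $A^\uparrow$.

Resistance depends on the whole tree. Once $A^\uparrow$ is fixed, however, the supervisors that resist it are recognized by a second tree automaton. An emptiness test then replaces the least permissive supervisor of [1].

### B. Solution methodology

**Step 1: Construction of the candidate automaton**

Safety is checked by a deterministic tree automaton whose states are the subsets of $Q$, with initial state $\{q^{init}\}$. At $X$ it can read $\gamma$ iff $UR(X,\gamma)\cap Q_d=\varnothing$. It then sends $Post(X,\gamma,\sigma)$ in direction $\sigma$.

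Let $O=\{o_1,\dots,o_k\}$. Let $H_i$ be the product of $G$ with the DFA over $\Sigma_{o,a}$ that generates the prefixes of $o_i$. A state of $H_i$ is *final* if all of $o_i$ has been read. The $i$th *token automaton* has the states of $H_i$, with the same initial state, and a further state $\top$.

- At $\top$, it reads any command and sends $\top$ in all directions.
- At a state $h$ of $H_i$, reading $\gamma$, it may send $\top$ in all directions if $UR(h,\gamma)$ contains a final state.
- At $h$, it may instead choose $\sigma$ and $h'\in Post(h,\gamma,\sigma)$, send $h'$ in direction $\sigma$, and send $\top$ elsewhere.

Let $\mathcal C$ be the product of these $k+1$ automata. A state is accepting when all its tokens are $\top$.

*Proposition IV.1.* The Büchi automaton $\mathcal C$ has $2^{\mathrm{poly}(N)}$ states and accepts exactly the safe supervisors consistent with $O$.

*Proof:* It has at most $2^{|Q|}\prod_i\big(|Q|(|o_i|+1)+1\big)$ states. The first component checks safety by Proposition III.1(a). In an accepting labelling, the $i$th token follows one finite branch. Its moves spell a string of $L(S/G)$ that takes $H_i$ to a final state. Conversely, cutting such a string after each observable event gives the moves of the token. ∎

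*Proposition IV.2.* The nonblocking supervisors are recognized by a Büchi automaton with at most $3^{|Q|}$ states.

*Proof:* The states are the pairs $(X,Y)$ with $Y\subseteq X\subseteq Q$. The initial state is $(\{q^{init}\},\varnothing)$, and a state is accepting iff $Y=\varnothing$.

For a given $\gamma$, say that a family $(T_\sigma)_{\sigma\in\Sigma_o}$ *serves* $q$ if $UR(q,\gamma)$ meets $Q_m$, or $Post(q,\gamma,\sigma)$ meets $T_\sigma$ for some $\sigma$. Put $Y'=Y$ if $Y\neq\varnothing$, and $Y'=UR(X,\gamma)$ otherwise. There is a transition from $(X,Y)$ on $\gamma$ to $(X_\sigma,Y_\sigma)_\sigma$ when:

1. $X_\sigma=Post(X,\gamma,\sigma)$ for all $\sigma$;
2. $(X_\sigma)_\sigma$ serves every state of $UR(X,\gamma)$;
3. $(Y_\sigma)_\sigma$ serves every state of $Y'$.

Suppose that $S$ is accepted and that some string of $L(S/G)$ has no marked extension. Condition 2 lets us extend it indefinitely, one observable event at a time. By acceptance we arrive at a node with $Y=\varnothing$, where the current plant state lies in $Y'$. From there, condition 3 lets us continue forever with the plant state in $Y$ after each observable event. This branch visits accepting states finitely often, a contradiction.

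Conversely, let $S$ be nonblocking. For $q\in UR(X_S(w),S(w))$, let the *distance* of $(w,q)$ be the least number of observable events in a closed-loop continuation to $Q_m$. It is finite, so condition 2 holds. For each $q\in Y'$ of positive distance, put one successor of smaller distance into the appropriate $Y_\sigma$, and put nothing else there. Along any branch, the largest distance in $Y$ decreases until $Y$ is empty. Hence $S$ is accepted. ∎

Let $\mathcal K_O$ be an automaton for the intersection of $\mathcal C$ and $\mathcal K$. It accepts exactly $\mathcal S$.

**Step 2: Construction of $OCNS$**

The NFA $OCNS$ is over commands and messages. Its states are the productive states of $\mathcal K_O$, together with the transitions $\delta=(z,\gamma,(z_\sigma)_\sigma)$ in which every $z_\sigma$ is productive. It starts at the initial state of $\mathcal K_O$. For each such $\delta$, the command $\gamma$ leads from $z$ to $\delta$, and the message of $\sigma$ leads from $\delta$ to $z_\sigma$. Put $\mathcal P=U\|OCNS$.

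*Theorem IV.1.* We have $L(\mathcal P)=\bigcup_{S\in\mathcal S}L(S)$. The union is unchanged if only finite-state candidates are used.

*Proof:* In every run, commands and messages alternate, starting with a command. An accepting labelling for a candidate $S$ uses only productive states. Following it along the report of a run of $L(S)$ gives a path of $OCNS$.

Conversely, a run of $\mathcal P$ gives a path of $OCNS$. This path prescribes commands and transitions of $\mathcal K_O$ along one finite branch. Finitely many nodes thereby receive a state but no command, and all their states are productive. At each of these nodes, attach a finite-state tree accepted from its state, using (T1).

Every infinite branch eventually stays in one attached tree. The resulting finite-state supervisor $S$ is therefore accepted, and the run lies in $L(S)$. ∎

**Step 3: Construction of $A^\uparrow$**

Let $E\subseteq V^*$ be the set of views of the exposing runs in $L(\mathcal P)$. Projection and the subset construction give a complete DFA for $E$. Define
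$$
A^\uparrow(v)=\{\eta\in V_c\mid v\,\eta\,(V-V_c)^*\cap E=\varnothing\}.\tag{1}
$$
This set depends only on the state of that DFA after $v$, and it is found by a reachability test. Hence $A^\uparrow$ is finite-state and computable.

*Theorem IV.2.* Under Assumption 1, $A^\uparrow$ is covert. Moreover, $L(S,A)\subseteq L(S,A^\uparrow)$ for every covert $A$ and every $S\in\mathcal S$.

*Proof:* Suppose that $s\in L(S,A^\uparrow)$ is exposing, with $S\in\mathcal S$. Its view lies in $E$ by Theorem IV.1. If $s$ contains an event of $V_c$, the last such event violates (1).

Otherwise $s$ contains no attackable event. By the definition of $AC$, a compromised event can occur only as its last event. So its plant string lies in $L(S/G)$, and its report is a prefix of the observation of that string. By Proposition III.1(a), $s$ is not detected, a contradiction.

Now let $A$ be covert, and let $s\eta\in L(S,A)$ with $\eta\in V_c$. Suppose $\eta\notin A^\uparrow(\mathrm{view}(s))$. By Theorem IV.1, some candidate $S'$ has an exposing run $s'\in L(S')$ with view $\mathrm{view}(s)\,\eta\,u$, where $u\in(V-V_c)^*$. Since $V_c\subseteq V$, the runs $s'$ and $s\eta$ execute the same events of $V_c$ at the same views. Hence $s'\in L(S',A)$, contradicting covertness. ∎

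**Step 4: Construction of the resistance automaton**

Let $\mathcal B$ be the DFA obtained by running $U$ together with $A^\uparrow$ and removing the transitions that $A^\uparrow$ disables. For a set $Y$ of its states, let $C(Y,\gamma)$ be the set of states reachable from $Y$ by strings containing no message and no command other than $\gamma$.

The deterministic tree automaton $\mathcal R$ has these sets $Y$ as states, all accepting. It starts at the singleton of the initial state of $\mathcal B$. At $Y$ it can read $\gamma$ iff no state of $C(Y,\gamma)$ has its plant component in $Q_d$. In direction $\sigma$ it sends the set of successors of $C(Y,\gamma)$ under the message of $\sigma$.

*Proposition IV.3.* The automaton $\mathcal R$ accepts exactly the supervisors that resist $A^\uparrow$.

*Proof:* Let $Y(w)$ be the set that the successor rule assigns to node $w$ when reading $S$. By induction on $w$, the set $C(Y(w),S(w))$ consists of the states reached by the runs of $L(S,A^\uparrow)$ with report $w$. So a transition is missing at some node iff one of these runs is damaging. ∎

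**Procedure 1.**

1. Construct $\mathcal K_O$, $\mathcal P$, $A^\uparrow$ and $\mathcal R$.
2. If no tree is accepted by both $\mathcal K_O$ and $\mathcal R$, return $A^\uparrow$.
3. Otherwise, return "no successful attacker" and a finite-state supervisor accepted by both.

*Theorem IV.3.* Under Assumption 1, Procedure 1 terminates and solves Problem 1 for every parity tree automaton $\mathcal K$. If no successful attacker exists, the returned candidate resists every covert attacker.

*Proof:* All steps are effective by (T1). If the intersection is empty, no candidate resists $A^\uparrow$. By Theorem IV.2, $A^\uparrow$ is then successful and supremal. Otherwise the returned candidate resists $A^\uparrow$. By the same theorem it resists every covert attacker. ∎

*Remark IV.1.* The answer is the same if supervisors, attackers, or both must be finite-state, as in [1]. Covertness is unaffected by Theorem IV.1, and both possible outputs of Procedure 1 are finite-state.

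*Theorem IV.4.* Under Assumption 1, in the safe and nonblocking cases, $A^\uparrow$ is computable in time $2^{2^{\mathrm{poly}(N)}}$. The existence of a successful attacker is in 2EXPSPACE in the safe case, and in 3EXPTIME in the nonblocking case.

*Proof:* A tree automaton has at most $|\Gamma||Z|^{|\Sigma|+1}$ transitions. By Propositions IV.1 and IV.2 and (T2), the automata $\mathcal K_O$ and $\mathcal P$ are therefore computable in exponential time. Hence $A^\uparrow$ and $\mathcal B$ are computable in doubly exponential time, and $\mathcal R$ in triply exponential time. Now (T2) gives the 3EXPTIME bound.

In the safe case, we test the product of $\mathcal C$ and $\mathcal R$ without building it. One of its states occupies doubly exponential space. Call a state *busy* if some token differs from $\top$. In an accepting labelling, the busy nodes form a finite prefix-closed set with at most $k$ nodes on each level.

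Replace the command at every other node by $\Sigma_{uc}$. The tokens are unaffected, so the supervisor remains consistent. It remains safe and resisting by Proposition III.1(b). It suffices to search for supervisors of this form.

A nondeterministic algorithm stores the at most $k$ busy states of one level and guesses their transitions. For each successor that is not busy, it checks that the constant tree $\Sigma_{uc}$ is accepted from there. It accepts when no busy state remains.

From a state that is not busy, the product is deterministic and visits only accepting states. The check thus says that no state lacking a $\Sigma_{uc}$-transition is reachable by $\Sigma_{uc}$-transitions. Savitch's theorem, applied to this check and then to the whole search, gives 2EXPSPACE. ∎

## V. Complexity and Undecidability

### A. Matching lower bounds

Let $\mathcal D$ be a DFA over $\Lambda_1\times\Lambda_2\times\Lambda_3\times\Lambda_4$. We regard its input as four words $a,b,c,d$ of the same positive length. Call $(a,b)$ *good* if for every $c$ there is $d$ such that $\mathcal D$ accepts $(a,b,c,d)$. Put
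$$W=\{a\in\Lambda_1^+\mid\text{no pair }(a,b)\text{ is good}\}.$$
The alphabet $\Lambda_1$ contains special letters $\diamond,l,r$. Let $F$ be the set of nonempty words in which a letter is $l$ or $r$ iff it directly follows $\diamond$. Call $K\subseteq F$ *branching* if $u\diamond\in\overline K$ implies $u{\diamond}l,\ u{\diamond}r\in\overline K$.

*Lemma V.1.* Let $\mathcal L$ be in 2EXPSPACE (respectively, 3EXPTIME). There are fixed alphabets and a polynomial-time map $\iota\mapsto\mathcal D$ such that $W\subseteq F$, and $\iota\in\mathcal L$ iff $W$ is nonempty (respectively, has a nonempty branching subset).

*Proof:* Take a one-tape machine that decides $\mathcal L$ in space $2^{2^n}$, with $n$ polynomial in $|\iota|$, and all of whose computations halt. It is deterministic in the first case. In the second it is alternating, since 3EXPTIME equals alternating doubly exponential space [15]. We may assume that universal configurations have two successors.

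At a universal configuration, let $\vdash_l$ and $\vdash_r$ each select one of the two successors. Elsewhere, let both be the successor relation. A halting configuration is *winning* if it accepts. Any other configuration is winning if it has a winning $\vdash_\beta$-successor for each $\beta\in\{l,r\}$. Then $\iota\in\mathcal L$ iff the initial configuration is winning.

*Encoding.* Let $\Theta$ be the set of pairs of configuration symbols, and let $\Lambda_1=\Theta\cup\{\diamond,l,r,+,-,0,1\}$. A *row* is a word in
$$\diamond\,\{l,r\}\,\Big(\Theta\,\big(\{+,-\}\{0,1\}^n\big)^*\Big)^+ .$$
A *cell* is a position holding a letter of $\Theta$. Its *tag* is the list of signed bit strings following it. A nonempty sequence of rows is *well formed* if:

- in each row beginning with $\diamond\beta$, the two tracks of the cells spell configurations $C\vdash_\beta C'$;
- the first track of the first row is the initial configuration, padded with blanks;
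- the second track of the last row is accepting.

A DFA of polynomial size checks this. For cells $x,y$, write $x\sim y$ if no bit string occurs with opposite signs in their two tags. A well-formed word is *valid* if the following hold whenever $y$ lies in the row after that of $x$:

1. If $x,y$ are first in their rows, then $x\sim y$.
2. If $x\sim y$, then the second symbol of $x$ equals the first symbol of $y$, and $x$ is last in its row iff $y$ is.
3. If $x\sim y$ and they have right neighbours $x',y'$, then $x'\sim y'$.

By induction on the column, corresponding cells in consecutive rows of a valid word are related by $\sim$. So all rows have the same width, and the word describes an accepting computation.

Conversely, write an accepting computation with width $2^{2^n}$. Assign distinct subsets of $\{0,1\}^n$ to the columns. In each tag, list all bit strings in a fixed order, with sign $+$ exactly for those in the column's subset. Then $\sim$ means "same column", and this *standard encoding* is valid.

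*Construction of $\mathcal D$.* On well-formed words, $x\sim y$ is expressed by
$$\forall i,j\ \exists i',j'\ \big(\mathrm{Opp}(x,y,i,j)\Rightarrow\mathrm{Diff}(i,j,i',j')\big),$$
where the variables range over positions. Here $\mathrm{Opp}$ says that $i,j$ hold opposite signs in the tags of $x,y$, respectively. The predicate $\mathrm{Diff}$ says that $1\le i'-i=j'-j\le n$ and that the letters at $i',j'$ differ.

When positions are marked on extra tracks, $\mathrm{Diff}$ has a DFA with $O(n^2)$ states. The predicate $\mathrm{Opp}$, and all predicates in conditions 1–3 other than $\sim$, have DFAs of fixed size.

A word is invalid iff it is not well formed, or some $x,y,x',y'$ violate one of conditions 1–3. The relation $\sim$ has prefix $\forall^*\exists^*$, and its negation has prefix $\exists^*\forall^*$. Invalidity therefore has a prenex form $\exists^*\forall^*\exists^*$ with a fixed number of variables. Its matrix is a fixed Boolean combination of predicates with polynomial-size DFAs.

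Encode the three blocks of variables by words $b,c,d$ of bit vectors. Call such a word *legal* if it marks exactly one position for each variable. Let $\mathcal D$ accept iff $b$ is legal and either $c$ is illegal, or $d$ is legal and the matrix holds. Then $\mathcal D$ is computable in polynomial time, and $W$ is the set of valid words. This proves $W\subseteq F$ and settles the deterministic case.

*Alternation.* If $\iota\in\mathcal L$, fix a winning $\vdash_\beta$-successor for each $\beta$ and each non-halting winning configuration. The standard encodings of the resulting computations form a nonempty branching subset of $W$.

Conversely, let $K\subseteq W$ be nonempty and branching. Consider the words $u$ with $u\in K$ or $u\diamond\in\overline K$; the empty word is one of them. Each describes a computation from the initial configuration to some configuration $C(u)$.

If $C(u)$ is not winning, then $u\notin K$, so $u\diamond\in\overline K$ and $C(u)$ is not halting. Choose $\beta$ such that $C(u)$ has no winning $\vdash_\beta$-successor. Since $u{\diamond}\beta\in\overline K$, we can complete this row to another such word $u'$, and $C(u')$ is not winning. If the initial configuration were not winning, repeating this step would give an infinite computation. Hence $\iota\in\mathcal L$. ∎

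*Theorem V.1.* Under Assumption 1, the existence of a successful attacker is 2EXPSPACE-complete in the safe case and 3EXPTIME-complete in the nonblocking case. Hardness holds even when $\Sigma_c\cup\Sigma_{o,a}\subseteq\Sigma_o$ and $O=\{\varepsilon,e\}$ for a single event $e$.

*Proof:* The upper bounds are Theorem IV.4. For hardness, take $\mathcal D$ from Lemma V.1.

*The instance.* The events are the letters of $\Lambda_1$ and $\Lambda_4$, taken disjoint, the *pairs* $[\,\cdot\,]$ in $\Lambda_1\times\Lambda_2$, the *triples* $\langle\,\cdot\,\rangle$ in $\Lambda_1\times\Lambda_2\times\Lambda_3$, and $t,g,e,p,ok,\alpha$. Put $\Sigma_{uo}=\Lambda_4$ and
$$
\begin{aligned}
\Sigma_{c,a}&=\text{pairs}\cup\{p,\alpha\},&\Sigma_c&=\Sigma_{c,a}\cup\{g\}\cup(\Lambda_1-\{l,r\}),\\
\Sigma_{s,a}&=\text{pairs}\cup\{p,ok\},&\Sigma_{o,a}&=\text{pairs}\cup\{p,ok,\alpha,e\}.
\end{aligned}
$$
For $a=a_1\cdots a_m$, write $\hat a=t\,a_1\,t\cdots a_m\,t$. Define four languages, with $m\ge1$ throughout.

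- $L_1$ consists of $\hat a\,g\,e$ and $\hat a\,g\,ok$, for $a\in F$.
- $L_2$ consists of all strings $d_1\langle a_1b_1c_1\rangle\cdots d_m\langle a_mb_mc_m\rangle$. It also contains such a string followed by $ok$ when $\mathcal D$ accepts $(a,b,c,d)$.
- $L_3$ consists of all strings $[a_1b_1]\langle a_1b_1c_1\rangle\cdots[a_mb_m]\langle a_mb_mc_m\rangle\,p$.
- $L_4$ consists of the strings $t\,a_1[a_1b_1]\,t\cdots a_m[a_mb_m]\,t\,g\,p\,\alpha$, for $a\in F$.

Let $G$ generate the prefix closure of their union. Its damage strings are $L_4$, and its marked strings are $L_1\cup\overline{L_2}$. Such a DFA is computable in polynomial time. Let $O=\{\varepsilon,e\}$. All events in $L_2$ are uncontrollable, so $L_2\subseteq L(S/G)$ for every $S$.

*The candidates.* Put $K(S)=\{a\in F\mid\hat a g\in L(S/G)\}$. Then $S$ is consistent iff $K(S)\ne\varnothing$. If $S$ is nonblocking, then $K(S)$ is branching. Indeed, $l$ and $r$ are uncontrollable, and every marked string starting with $t$ lies in $L_1$.

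For nonempty $K\subseteq F$, let $S_K$ enable a controllable $\sigma$ after $w$ iff $w\sigma$ is a prefix of $\hat ag$ for some $a\in K$. This supervisor is safe and consistent, and $K(S_K)=K$. If $K$ is branching, then
$$L(S_K/G)=\overline{L_2}\cup\overline{\{\hat age,\ \hat ag\,ok\mid a\in K\}},$$
so $S_K$ is nonblocking. In particular, $S_F$ is a candidate in both cases. The sets $K(S)$ of candidates are thus exactly the nonempty subsets of $F$ in the safe case, and the nonempty branching subsets in the nonblocking case.

Both complexity classes are closed under complement. By Lemma V.1, it remains to prove that
$$\text{a successful attacker exists}\iff K(S)\not\subseteq W\text{ for every candidate }S.\tag{2}$$
Write $v(a,b)=[a_1b_1]\,stop\cdots[a_mb_m]\,stop$.

*(If)* Let $A$ always enable the pairs, $\alpha$ and $stop$. Let it enable $p$ exactly at the views $v(a,b)$ with $(a,b)$ good, and $ok^\#$ exactly at the views ending in $p$. It enables nothing else.

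We check covertness using Proposition III.1(a). Consider a run that is not damaging.

- If its plant string is in $\overline{L_1\cup L_2}$, that string lies in $L(S/G)$. The report is its observation, with any final $ok$ removed.
- If its plant string is in $\overline{L_3}$, the report is a string of triples, followed by $ok$ only if $(a,b)$ is good. So the report lies in $P_o(\overline{L_2})$.
- If its plant string is in $\overline{L_4}$, the report is a prefix of some $\hat ag\,ok\in L_1$. Its controllable events are not attackable, so $S$ enabled them.

In each case the run is not detected.

Given a candidate $S$, choose $a\in K(S)-W$ and $b$ with $(a,b)$ good. Follow the corresponding string of $L_4$, deleting every pair and replacing $p$ by $ok^\#$. Every deletion is followed by the uncontrollable event $t$, which brings a new command. The report before $\alpha$ is $\hat ag\,ok\in L(S/G)$. This gives a damaging run of $L(S,A)$.

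*(Only if)* Suppose that $A$ is successful and that $K=K(S)\subseteq W$ for some candidate $S$. Then $S_K$ is a candidate. Take a damaging run of $L(S_K,A)$, and let $(a,b)$ describe its plant string.

The event $g$ is not attackable, so the report before it is $\hat a'$ for some $a'\in K$. This report contains no compromised event. Hence every pair was deleted, and $a=a'\in W$.

The event $\alpha$ requires a command after $p$. So $p$ was replaced by a message that was not detected. The only compromised event that can follow $\hat ag$ in $P_o(L(G))$ is $ok$. Thus $A$ enables every event of the view $v(a,b)\,p\,ok^\#$.

Since $a\in W$, there is $c$ such that $\mathcal D$ rejects $(a,b,c,d)$ for all $d$. Follow the string of $L_3$ for $(a,b,c)$, deleting the pairs and replacing $p$ by $ok^\#$. The triples are uncontrollable and undetected, and each brings a new command. The view is $v(a,b)\,p\,ok^\#$, so this is a run of $L(S_K,A)$. Its last message is detected, and it causes no damage. This contradicts covertness and proves (2). ∎

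### B. The original setting

*Theorem V.2.* In the safe case with $\Sigma_c\subseteq\Sigma_o=\Sigma_{o,a}$, the attacker $A^\uparrow$ has a realization with $O(4^{|Q|}|O||\Sigma|)$ states. The existence of a successful attacker is PSPACE-complete.

*Proof:* Let $X(w)$ be the estimate of the supervisor that enables everything. Unobservable events are uncontrollable, so every $X_S(w)$ is either empty or equal to $X(w)$.

Put $lo(w)=\Sigma_{uc}\cup\{\sigma\mid w\sigma\in O\}$. Let $hi(w)$ consist of $\Sigma_{uc}$ and the controllable $\sigma$ for which no uncontrollable string leads from $X(w\sigma)$ to $Q_d$. Since a candidate exists, $lo(w)\subseteq hi(w)$ for all $w$, and
$$S\in\mathcal S\iff lo(w)\subseteq S(w)\subseteq hi(w)\text{ for all }w\in P_o(L(S/G)).$$
The lower inclusion expresses consistency, by induction along $O$. The upper one expresses safety, by considering the last controllable event of a damage string. The commands along a run can therefore be chosen independently from these intervals.

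A view now determines both the report and the true observation $w'$. Cut the view into *rounds*, each ending with a message. Consider a round that starts at report $w$, has first plant event $\sigma$, and ends with the message of $\tau$. Apart from the constraints of $G$ and $AC$, it can be executed under $\gamma$ iff:

- $\sigma\in\gamma\cup\Sigma_{c,a}$, and its later plant events are uncontrollable;
- $X(w\sigma')\ne\varnothing$ for each of its plant events $\sigma'\in\Sigma_{s,a}-\Sigma_{c,a}$.

It ends undetected iff $\tau\in\gamma$ and $X(w\tau)\ne\varnothing$.

Thus $v\in E$ iff three conditions hold. First, $v$ respects $AC$ and consists of one or more rounds, possibly followed by $stop$. Second, commands in the intervals make every round executable, with exactly the last one detected. Third, $X(w')\not\subseteq Q_d$.

A DFA checks these conditions by storing $X(w')$, $X(w)$, the string $w$ while it lies in $O$, the event $\sigma$, and a bounded number of flags. By (1), this gives the state bound.

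The supervisor $lo$ is the least candidate. By Proposition III.1(b), $A^\uparrow$ is successful iff $L(lo,A^\uparrow)$ contains a damaging run. This test and (1) are reachability questions on states of polynomial length, so the problem is in PSPACE.

For hardness, we use the PSPACE-complete problem of whether a complete NFA rejects some word [13]. The plant simulates each transition by a private unobservable event followed by its letter; all these events are uncontrollable. One observable attackable event $\alpha$ leads from nonfinal NFA states to damage, and from final states to a harmless deadlock. Take $\Sigma_{s,a}=\varnothing$ and $O=\{\varepsilon\}$.

If $w$ is rejected, the attacker that always enables $stop$, and enables $\alpha$ only after observing $w$, is successful. If every word is accepted, consider the candidate that always disables $\alpha$. Each damaging run against it has the same view as an exposing run, so no attacker is successful. ∎

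By Theorems V.1 and V.2 and the space hierarchy theorem, not even an exponential-time many-one reduction takes Problem 1 to the setting of [1].

### C. Unobserved attackable events

*Theorem V.3.* Without Assumption 1, the existence of a successful attacker is undecidable. This holds in the safe case with $\Sigma_o=\Sigma$ and $O=\{\varepsilon,e_1,e_2\}$, for both finite-state and arbitrary attackers.

*Proof:* A tile system has tiles $1,\dots,m$ and forbidden patterns $\kappa=(\theta,\theta',\delta)$, where $\delta\in\{(1,0),(0,1)\}$. The pattern forbids tile $\theta$ at a point $z$ together with tile $\theta'$ at $z+\delta$. No algorithm separates the systems with a doubly periodic tiling of the plane from those with no tiling [17]. We may assume that $m\geq2$ and that there is at least one forbidden pattern.

*The instance.* The events $a,b,r,x,y,e_1,e_2$ are uncontrollable. The events $c_\kappa$ and $\alpha_1,\dots,\alpha_m$ are controllable. Put
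$$\Sigma_{o,a}=\{x,y,e_1,e_2\},\qquad\Sigma_{s,a}=\{x,y\},\qquad\Sigma_{c,a}=\{\alpha_1,\dots,\alpha_m\}.$$
For each $\kappa=(\theta,\theta',\delta)$, the damage strings are $(xa)^+(yb)^+c_\kappa\alpha_\theta$, together with
$$
x(xa)^+(yb)^+c_\kappa\alpha_{\theta'}\ \text{ if }\delta=(1,0),\qquad (xa)^+y(yb)^+c_\kappa\alpha_{\theta'}\ \text{ if }\delta=(0,1).
$$
The plant generates the prefixes of these strings and of
$$a^+b^+c_\kappa e_1,\qquad r\alpha_1\cdots\alpha_{m-1}e_2,\qquad x^+y^+r\alpha_1\cdots\alpha_m,\qquad a^*b^*\{x,y\}.$$
The last language ensures that the monitor has self-loops for $x,y$ at every report in $a^*b^*$.

A supervisor is consistent iff it permits $r\alpha_1\cdots\alpha_{m-1}$ and some $a^ib^jc_\kappa$ with $i,j\ge1$. Let $S_{i,j,\kappa}$ enable only the controllable events needed for these two strings. It is a finite-state candidate. Put $v_{i,j}=(x\,stop)^i(y\,stop)^j$.

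*From a tiling to an attacker.* Let $f$ be a doubly periodic tiling. Let $A$ always enable $stop$. At $v_{i,j}$, with $i,j\ge1$, let it also enable every $\alpha_\theta$ with $\theta\ne f(i,j)$. It enables nothing else, and it is finite-state.

The view does not change when an $\alpha_\theta$ occurs. Hence no string $x^iy^jr\alpha_1\cdots\alpha_m$ can be completed. The report of a non-damaging run therefore lies in $a^*b^*$, or is a prefix of $r\alpha_1\cdots\alpha_{m-1}$, or is a prefix of some $a^ib^jc_\kappa e_1$ whose $c_\kappa$ the supervisor enabled. So $A$ is covert.

Every candidate permits some $a^ib^jc_\kappa$, with $\kappa=(\theta,\theta',\delta)$. Since $f$ is a tiling, $f(i,j)\ne\theta$ or $f((i,j)+\delta)\ne\theta'$. Accordingly, one of the two damage strings for $\kappa$ with $i$ letters $a$ and $j$ letters $b$ can be executed, with all $x,y$ deleted. So $A$ is successful.

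*From an attacker to a tiling.* Let $A$ be any successful attacker. For $i,j\ge1$, call $\theta$ *open* at $(i,j)$ if $A$ enables every $stop$ along $v_{i,j}$ and $\alpha_\theta\in A(v_{i,j})$.

If all tiles were open at $(i,j)$, the plant could execute $x^iy^jr\alpha_1\cdots\alpha_m$ with report $r\alpha_1\cdots\alpha_m\notin L(G)$. This run would be exposing. So we can choose a tile $f(i,j)$ that is not open at $(i,j)$.

Fix $i,j$ and $\kappa=(\theta,\theta',\delta)$, and take a damaging run against $S_{i,j,\kappa}$. It contains some $c_{\kappa'}$, which is not attackable. Hence $\kappa'=\kappa$, and the preceding report is $a^ib^j$. In particular, all $x,y$ were deleted.

It follows that $\theta$ is open at $(i,j)$ or $\theta'$ is open at $(i,j)+\delta$. So $f$ avoids $\kappa$ at $(i,j)$. Thus $f$ tiles a quadrant, and by compactness the plane has a tiling.

A decision procedure for either kind of attacker would therefore separate the two classes of [17]. ∎

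## VI. Conclusions

If the attacker observes the events it attacks, the supremal covert damage-reachable attacker can be synthesized whenever a successful one exists. This holds for any observation alphabet, any finite log, and any prior knowledge given by a parity tree automaton. We determined the exact complexity for safe and for safe nonblocking supervisors, and showed that existence is undecidable without that assumption. Sensor insertion, eavesdropping on commands and the damage-nonblocking goal are not treated here.

## References

[1] R. Tai, L. Lin, Y. Zhu and R. Su, "Synthesis of maximally permissive covert attackers against unknown supervisors by using observations," arXiv:2106.12268, 2021.

[2] R. Tai, L. Lin, Y. Zhu and R. Su, "Synthesis of the supremal covert attacker against unknown supervisors by using observations," *IEEE Trans. Autom. Control*, vol. 68, pp. 3453–3468, 2023.

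[3] L. Lin, R. Tai, Y. Zhu and R. Su, "Observation-assisted heuristic synthesis of covert attackers against unknown supervisors," arXiv:2103.11197, 2021.

[4] R. Su, "Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations," *Automatica*, vol. 94, 2018.

[5] R. Meira-Góes, E. Kang, R. H. Kwong and S. Lafortune, "Synthesis of sensor deception attacks at the supervisory layer of cyber-physical systems," *Automatica*, vol. 121, 2020.

[6] L. Lin, Y. Zhu and R. Su, "Synthesis of covert actuator attackers for free," *Discrete Event Dyn. Syst.*, vol. 30, 2020.

[7] R. Tai, L. Lin and R. Su, "Security verification against covert learning attackers," *Automatica*, 2025.

[8] W. Thomas, "Languages, automata, and logic," in *Handbook of Formal Languages*, vol. 3, Springer, 1997.

[9] M. Y. Vardi and P. Wolper, "Automata-theoretic techniques for modal logics of programs," *J. Comput. Syst. Sci.*, vol. 32, 1986.

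[10] A. Arnold, A. Vincent and I. Walukiewicz, "Games for synthesis of controllers with partial observation," *Theor. Comput. Sci.*, vol. 303, 2003.

[11] S. Miyano and T. Hayashi, "Alternating finite automata on ω-words," *Theor. Comput. Sci.*, vol. 32, 1984.

[12] R. D. Brandt, V. Garg, R. Kumar, F. Lin, S. I. Marcus and W. M. Wonham, "Formulas for calculating supremal controllable and normal sublanguages," *Syst. Control Lett.*, vol. 15, 1990.

[13] L. J. Stockmeyer, *The Complexity of Decision Problems in Automata Theory and Logic*, Ph.D. thesis, MIT, 1974.

[14] C. Haase and R. Piórkowski, "Universal quantification makes automatic structures hard to decide," arXiv:2306.10432, 2023.

[15] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[16] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

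[17] Yu. Sh. Gurevich and I. O. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Math. J.*, vol. 13, 1972.
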